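\documentclass[11pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\gph}{\mathrm{gph}\,}
\newcommand{\rg}{\mathrm{rg}}
\newcommand{\lip}{\mathrm{lip}}

\title{A Short Proof of the Lyusternik--Graves Theorem\\
for H\"older Metric Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The note gives a short, self-contained proof of the H\"older
Lyusternik--Graves theorem in the quantitative form stated by Cuong.
A nested-ball argument shows that a ball contains a solution whenever the
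residual at its center is small compared with its radius.
The theorem follows by applying this fact to two balls.
No fixed point theorem, variational principle or equivalent reformulation of
metric regularity is used.
The proof works for every order $q>0$, including the classical case $q=1$.
\end{abstract}

\section{Introduction}\label{S1}

Consider a generalized equation $F(x)\ni y$, where $F:X\rightrightarrows Y$
acts between metric spaces.
Metric regularity bounds the distance from a point $x$ to the solution set
$F^{-1}(y)$ by a multiple of the residual $d(y,F(x))$.
In the H\"older version of the property, the residual is raised to a power.
We use the terminology and normalization of \cite{Cuo23}.

\begin{definition}\label{D1}
Let $q>0$. A mapping $F:X\rightrightarrows Y$ is \emph{metrically regular of
order $q$} at $(\bx,\by)\in\gph F$ if, for some $\tau,\de>0$,
\begin{equation}\label{reg}
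\tau\, d(x,F^{-1}(y))\le d^q(y,F(x))
\qquad\text{for all } x\in B_\de(\bx),\ y\in B_\de(\by).
\end{equation}
We write $\rg^qF(\bx,\by)$ for the supremum of all such $\tau$, and set it to
$0$ if there are none.
\end{definition}

\begin{definition}\label{D2}
Let $q>0$. A function $f:X\to Y$ is \emph{H\"older continuous of order $q$} at
$\bx\in X$ if, for some $\mu,\de>0$,
\begin{equation}\label{hol}
d^q(f(x),f(x'))\le\mu\, d(x,x')
\qquad\text{for all } x,x'\in B_\de(\bx).
\end{equation}
We write $\lip^qf(\bx)$ for the infimum of all such $\mu$, and set it to
$+\infty$ if there are none.
\end{definition}

The extended Lyusternik--Graves theorem concerns the case $q=1$.
It says that adding $f$ to $F$ lowers the first modulus by at most the second.
It originates in the work of Lyusternik \cite{Lyu34}, Graves \cite{Gra50} and
Milyutin \cite{DMO80}; see \cite{DonRoc14,Iof17} for its history.
Dontchev \cite{Don15} asked for a H\"older counterpart, and He and Ng
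\cite{HeNg18} obtained one.
Cuong \cite[Theorem~4.1]{Cuo23} established the corresponding inequality
between the moduli for $q\in(0,1]$, using the set-valued contraction principle
of Dontchev and Hager \cite{DonHag94}.

This note derives that inequality directly from the definitions.
The proof rests on one assertion: near the reference point, a ball of radius
$t$ contains a solution of the perturbed inclusion if the $q$th power of the
residual at its center is less than $(\tau-\mu)t$.
Applied to a ball centered at $\bx$, the assertion shows that the solution set
$S$ is nearby.
Applied to the open ball with center $x$ and radius $d(x,S)$, which contains no
solution, it gives the regularity inequality at $x$.

The assertion itself is proved by the Lyusternik--Graves iteration, arranged
along shrinking balls.
The closest earlier arguments are those on complete systems of balls by
Dmitruk, Milyutin and Osmolovskii \cite{DMO80}, extended to set-valued mappings
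by Dmitruk and Kruger \cite{DmiKru09}, and the induction theorems of Pt\'ak
\cite{Pta74}, Khanh \cite{Kha86}, and Khanh, Kruger and Thao \cite{KKT15}.

Section~\ref{S2} fixes the conventions.
Section~\ref{S3} contains the proof and compares it with earlier ones.
Section~\ref{S4} records what the argument requires and what it yields.

\section{Preliminaries}\label{S2}

We write $B_t(x)$ for the open ball and $\overline B_t(x)$ for the closed ball
of radius $t$ about $x$.
A ball is always considered together with its center and radius.
The distance to the empty set is $+\infty$, and, as in \cite{Cuo23},
$(+\infty)-(+\infty):=0$.
The graph of $F$ is \emph{closed near} $(\bx,\by)$ if the set
\begin{equation}\label{clo}
\gph F\cap[\overline B_\de(\bx)\times\overline B_\de(\by)]
\end{equation}
is closed for some $\de>0$, and hence for all smaller $\de$.

A metric on a linear space $Y$ is \emph{shift-invariant} if all translations
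are isometries.
For $y,a,b\in Y$ and $A\subset Y$, translating by $-a$ and by $a+b-y$,
respectively, then gives
\[
d(y,A+a)=d(y-a,A),\qquad d(y-a,y-b)=d(a,b).
\]
These two identities are used below without comment.

\section{The H\"older Lyusternik--Graves theorem}\label{S3}

For $q\in(0,1]$, the following statement is \cite[Theorem~4.1]{Cuo23}.

\begin{theorem}\label{T}
Suppose that $X$ is a complete metric space, $Y$ is a linear space carrying a
shift-invariant metric, and $q>0$.
If the graph of $F:X\rightrightarrows Y$ is closed near
$(\bx,\by)\in\gph F$, and $f:X\to Y$ vanishes at $\bx$, then
\begin{equation}\label{main}
\rg^q(F+f)(\bx,\by)\ge\rg^qF(\bx,\by)-\lip^qf(\bx).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that the right-hand side is positive.
Take $\lip^qf(\bx)<\mu<\tau<\rg^qF(\bx,\by)$, and put $c:=\tau-\mu$ and
$\theta:=\mu/\tau\in(0,1)$.
It suffices to show that $\rg^q(F+f)(\bx,\by)\ge c$.

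Choose $\de>0$ such that \eqref{reg} and \eqref{hol} hold and the set
\eqref{clo} is closed.
Choose $\eps\in(0,\de/3]$ with $(3\mu\eps)^{1/q}+(c\eps)^{1/q}\le\de$.
Fix $y$ with $d^q(y,\by)<c\eps$, and set
\[
U:=B_{3\eps}(\bx),\qquad S:=(F+f)^{-1}(y),\qquad r(u):=d^q(y-f(u),F(u)).
\]
By \eqref{hol} and the choice of $\eps$,
\begin{equation}\label{loc}
d(y-f(u),\by)\le d(f(u),0)+d(y,\by)<\de\qquad\text{for all }u\in U.
\end{equation}
Call a ball $B_t(u)$ \emph{good} if it lies in $U$ and $r(u)<ct$.

\smallskip
\emph{Step 1: every good ball meets $S$.}
Let $B_t(u)$ be good.
By \eqref{loc}, inequality \eqref{reg} applies to the pair $(u,y-f(u))$.
It gives a point $u'$ with
\[
y-f(u)\in F(u'),\qquad d(u,u')<ct/\tau=(1-\theta)t.
\]
Hence $\overline B_{\theta t}(u')\subset B_t(u)$, and the ball
$B_{\theta t}(u')$ is good again, because
\[
r(u')\le d^q(f(u'),f(u))\le\mu\,d(u,u')<c\,\theta t.
\]
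Repeating this, we obtain nested good balls $B_{\theta^kt}(u_k)$ with $u_0=u$
and $y-f(u_k)\in F(u_{k+1})$.
Since the radii tend to $0$ and $X$ is complete, the centers converge to a
point $\hat u\in\overline B_{\theta t}(u_1)\subset B_t(u)$.
The pairs $(u_{k+1},y-f(u_k))$ lie in the closed set \eqref{clo}, and $f$ is
continuous on $U$.
Thus $y-f(\hat u)\in F(\hat u)$, that is, $\hat u\in S$.

\smallskip
\emph{Step 2: two balls.}
The ball $B_\eps(\bx)$ is good, since $r(\bx)\le d^q(y,\by)<c\eps$, and so it
meets $S$.
Therefore, for any $x\in B_\eps(\bx)$, we have $t:=d(x,S)<2\eps$.
The ball $B_t(x)$ (empty if $t=0$) lies in $U$ and misses $S$, so it is not
good.
This means that $ct\le r(x)$, that is,
\begin{equation}\label{fin}
c\,d(x,(F+f)^{-1}(y))\le d^q(y,F(x)+f(x)).
\end{equation}
As $x\in B_\eps(\bx)$ and $y\in B_{(c\eps)^{1/q}}(\by)$ were arbitrary,
$\rg^q(F+f)(\bx,\by)\ge c$.
\end{proof}

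\begin{remark}\label{R1}
The ingredients are classical.
The passage from $u$ to $u'$ is the Lyusternik--Graves step.
The relation $d(u,u')+\theta t\le t$ is the one that defines a complete system
of balls in \cite{DMO80}, and Step~1 follows the scheme of
\cite[Theorem~2.4 and Corollary~2.6]{KKT15}.
Bounding $d(x,S)$ through $\bx$ is the usual way of dealing with large
residuals; it also occurs at the end of the proof in \cite{Cuo23}.
The contribution of this note is the arrangement.
Step~1 is stated in terms of the residual, for all balls in $U$, and is then
used with the radius $d(x,S)$ rather than a radius proportional to the residual.
This radius is small whatever the size of $r(x)$, so small, large and infinite
residuals are treated at once.
\end{remark}

\begin{remark}\label{R2}
For $q\in(0,1]$, the function $d^q$ is itself a shift-invariant metric on $Y$
and defines the same topology.
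This standard change of metric reduces \cite[Theorem~4.1]{Cuo23} to the case
$q=1$, but leaves all the work to the classical theorem.
The proof above should therefore be compared with the proofs for $q=1$ as well
as with the one in \cite{Cuo23}.
\begin{enumerate}
\item
The fixed point proof in \cite{Cuo23} quotes the contraction principle of
\cite{DonHag94}, which is itself proved by iteration, and verifies its three
hypotheses.
This gives an estimate of Aubin type.
A further argument with two cases turns it into metric regularity.
Here Step~1 replaces both the principle and the verification, and Step~2 needs
neither the intermediate estimate nor the cases.
\item
Direct iterative proofs, cf.\ \cite[Section~5E]{DonRoc14}, bound the step
lengths by induction and sum them to keep the iterates in the region where the
hypotheses apply.
Here each ball lies in the preceding one.
That inclusion alone gives the localization, the Cauchy property and the
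position of the limit.
\item
The covering theorems in \cite{DMO80,DmiKru09} assume and conclude an openness
property.
To obtain \eqref{main} from them, one has to pass from metric regularity to
covering and back.
Neither passage is needed here.
\item
Proofs by Ioffe's criterion \cite{Iof17} are short once the criterion is
available, but the criterion rests on the Ekeland variational principle.
Moreover, $\gph F$ need not be locally complete in Theorem~\ref{T}.
This calls for an additional device, such as a lower semicontinuous envelope, a
completion, or almost regularity; see \cite[Section~1 and Theorem~5.1]{Cib23}.
Here completeness is applied only to a sequence in $X$.
\end{enumerate}
\end{remark}

\section{Conclusions}\label{S4}

The H\"older Lyusternik--Graves estimate has been obtained under the hypotheses
of \cite[Theorem~4.1]{Cuo23} without any auxiliary theorem.
The triangle inequality for $d^q$ is never used, which is why the restriction
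$q\le1$ can be dropped.
The argument also yields \eqref{fin} with the constant $\tau-\mu$ itself, on
explicit neighborhoods whose radii depend only on $\tau$, $\mu$, $\de$ and $q$.
In particular, the same neighborhoods serve all perturbations that vanish at
$\bx$ and satisfy \eqref{hol} with the given $\mu$ and $\de$.

\end{document}
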